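# A Comparison Principle for Adam Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Adam-OTA algorithm of Wang et al. feeds its accumulator with the momentum, whereas standard Adam feeds it with the raw gradient. We show that this order of operations decides whether interference can reverse the direction of training. For Adam-OTA, the mean step is a strictly increasing function of the true gradient, for all $\beta_1,\beta_2$ and every stationary interference with a finite logarithmic moment. No independence, symmetry, or finite mean is needed. Standard Adam has this property if and only if $\beta_1\le\beta_2$. Whenever $\beta_1>\beta_2$, we construct bounded, symmetric, geometrically mixing interference under which it climbs every smooth loss obeying a given gradient bound. The positive result rests on a deterministic inequality. It implies that mixing interference can only tilt the loss by a linear function, which vanishes in the symmetric case. In particular, under $\alpha$-stable interference, Adam-OTA with any fixed $\beta_1,\beta_2$ reaches an average squared gradient norm of $\mathcal O(1/\sqrt T+1/N)$, where the second term comes from the fading of the $N$ clients.

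**Index Terms**—Federated learning, Adam, over-the-air computing, dependent noise, comparison principle, convergence rate.

## I. Introduction

### A. Motivation

In over-the-air (OTA) federated learning, the clients transmit their gradients simultaneously, and the server receives a sum distorted by fading and impulsive interference. Wang et al. [1] proposed to process this sum with Adam-OTA. The server forms the momentum $\boldsymbol\Delta_t$ of the received gradients, averages $|\boldsymbol\Delta_t|^\alpha$ over time, and divides $\boldsymbol\Delta_t$ by the $\alpha$-th root of that average. Here $\alpha$ is the tail index of the interference.

Standard Adam [2] builds its denominator from the raw gradients. The difference plays no role in the proofs of [1], which are written for the momentum-free case $\beta_1=0$. It matters once $\beta_1>0$. Momentum spreads each impulse over many rounds, so the normalization acts on correlated noise even if the interference is independent across rounds. The denominator also depends on the signs of past samples, so one cannot argue by flipping their signs one at a time.

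### B. Main Contributions

A larger gradient raises the numerator of the update, but it also changes the denominator for many later rounds. With correlated noise, it is unclear which effect wins. We therefore ask: *does a larger true gradient always produce a larger mean step, or can interference turn the algorithm around?* Our answer has three parts.

- **Comparison principle (Theorem 1).** Adding a positive constant to an arbitrary input sequence cannot lower the sum of the normalized steps, apart from a boundary term independent of the horizon. Hence the mean step is strictly increasing under every stationary noise with a logarithmic moment. This holds for Adam-OTA with all $\beta_1,\beta_2$, and for standard Adam with $\beta_1\le\beta_2$.

- **Convergence (Theorem 2).** Under mixing interference, these algorithms approach stationary points of a linearly tilted loss at the rate $\mathcal O(1/\sqrt T)$, up to a fading term of order $1/N$. The tilt is zero if the law of the interference is invariant under one global change of sign.

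- **Reversal (Theorem 3).** For every $\beta_1>\beta_2$, some bounded symmetric interference makes standard Adam perform gradient ascent. This includes the range $\beta_2<\beta_1<\sqrt{\beta_2}$ admitted by the customary condition $\beta_1^2<\beta_2$.

### C. Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. Powers and quotients of vectors are entry-wise. We write $x^{\langle a\rangle}=\operatorname{sgn}(x)|x|^a$. For a sequence $y=(y_t)$ and a scalar $\theta$, the sequence $y+\theta$ has terms $y_t+\theta$. A process $z$ is *symmetric* if $z$ and $-z$ have the same law as processes. The constant $K$ may change from line to line.

## II. Related Work

Adam with fixed $\beta_1,\beta_2$ can fail under skewed noise [3], so general guarantees take $\beta_2$ close to one [4], [5]. Sharp rates under heavy-tailed martingale noise are known for $\beta_2=1-1/T$ [6]. If the noise is symmetric given the past, memoryless nonlinearities such as clipping attain $\tilde{\mathcal O}(1/\sqrt T)$ without moment assumptions [7]. The noise considered here need not be centered or symmetric given the past. A momentum-fed accumulator was also proposed in [8].

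The closest work concerns the *Adam vector field* of Dereich and Jentzen [9], which is the mean step at a frozen model under i.i.d. data. For quadratic losses, bounded data, and $\beta_1^2<\beta_2$, they prove that it is monotone on compact sets once the batch size is large. Dereich et al. [10] prove monotonicity for a class of symmetric i.i.d. data. For $\beta_1\le\beta_2$, Theorem 1 and Remark 2 remove the requirements of large batches, symmetry, boundedness, and independence. Theorem 3 shows that no larger parameter range allows this. We know of no earlier monotonicity result for the momentum-fed rule.

Several ingredients come from earlier work. Xie and Li [11] rewrite a $\beta_1$-average through $\beta_2$-averages to bound the *size* of Adam's average step when $\beta_1\le\beta_2$; see also [12]. We combine this rewriting with Young's inequality to control the *derivative* of the step. Our counterexample starts from the sensitivity of Adam to drifting gradient magnitudes when $\beta_1\ne\beta_2$, which is studied in [13]. Motion against an applied force is known in physics as absolute negative mobility [14]. Lemma 3 is a quantitative form of the usual averaging argument [15].

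## III. System Model

As in [1], a server and $N$ clients seek to minimize $f=\frac1N\sum_{n=1}^N f_n$ over $\mathbb R^d$, starting from a deterministic $\boldsymbol w_0$. In round $t\ge0$, the server broadcasts $\boldsymbol w_t$ and receives

$$
\boldsymbol g_t=\frac1N\sum_{n=1}^N h_{n,t}\nabla f_n(\boldsymbol w_t)+\boldsymbol\xi_t . \tag{1}
$$

The fading coefficients $h_{n,t}$ are i.i.d. over clients and rounds, with mean $\mu_{\rm c}>0$ and variance $\sigma_{\rm c}^2$. They are independent of the interference $(\boldsymbol\xi_t)_{t\in\mathbb Z}$.

The interference is strictly stationary. Its coordinates may be dependent, and each has the law of one scalar process $z=(z_t)_{t\in\mathbb Z}$. The model of [1] is the case of i.i.d. symmetric $\alpha$-stable entries.

## IV. Adam-Type Rules Over the Air

### A. The Update Rules

Fix $p\in(1,2]$, $\beta_0\in[0,1)$, $\beta_2\in(0,1)$, $\varepsilon>0$, and probability weights $(b_j)_{j\ge0}$ that decay at least geometrically. With $\boldsymbol g_t=\boldsymbol x_t=\boldsymbol v_t=\mathbf 0$ for $t<0$, consider

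$$
\begin{aligned}
\boldsymbol x_t&=\beta_0\boldsymbol x_{t-1}+(1-\beta_0)\boldsymbol g_t, &
\boldsymbol m_t&=\sum_{j\ge0}b_j\boldsymbol x_{t-j},\\
\boldsymbol v_t&=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)|\boldsymbol x_t|^p, &
\boldsymbol w_{t+1}&=\boldsymbol w_t-\eta\,\frac{\boldsymbol m_t}{(\boldsymbol v_t+\varepsilon)^{1/p}} .
\end{aligned} \tag{2}
$$

*Adam-OTA* is the case $\beta_0=\beta_1$, $b=(1,0,0,\dots)$, and $p=\alpha$. *Standard Adam*, without bias correction, is the case $\beta_0=0$, $b_j=(1-\beta_1)\beta_1^j$, and $p=2$. None of our results requires $p$ to match the tail index.

**Definition 1.** Let $\tau=\frac{\beta_2}{1-\beta_2}-\sum_j jb_j$. The numerator is *short* if $b_{j+1}\le\beta_2b_j$ for all $j$. It is *long* if $\tau<0$.

The numerator of Adam-OTA is always short. That of standard Adam is short if $\beta_1\le\beta_2$ and long otherwise.

### B. Response to a Constant Gradient

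Put $a_k=(1-\beta_2)\beta_2^k$. Fix $r<1$ such that $r>\max\{\beta_0,\beta_2^{1/p}\}$ and $\sum_jb_jr^{-j}<\infty$. A real sequence $y=(y_t)_{t\in\mathbb Z}$ is *admissible* if

$$
[y]_t:=\sum_{k\ge0}r^k|y_{t-k}|<\infty\quad\text{for all }t .
$$

On input $y$, one coordinate of (2) computes

$$
x_t=(1-\beta_0)\sum_{k\ge0}\beta_0^ky_{t-k},\qquad m_t=\sum_{j\ge0}b_jx_{t-j},\qquad v_t=\sum_{k\ge0}a_k|x_{t-k}|^p ,
$$

followed by $D_t=(v_t+\varepsilon)^{1/p}$ and the normalized step $u_t=m_t/D_t$. We write $u_t(y)$, and so on, to show the input. The choice of $r$ gives

$$
|x_{t-k}|\le [y]_{t-k}\le r^{-k}[y]_t,\qquad |m_t|+v_t^{1/p}\le K[y]_t . \tag{3}
$$

If the numerator is short, then $b_j\le\beta_2^j=a_j/(1-\beta_2)$, and Jensen's inequality gives

$$
|u_t|\le(1-\beta_2)^{-1/p}. \tag{4}
$$

Adding $\theta$ to $y$ adds $\theta$ to every $x_t$. Hence $\theta\mapsto u_t(y+\theta)$ has the continuous derivative $\dot u_t(y+\theta)$, where

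$$
\dot u_t=\frac1{D_t}-\frac{m_tS_t}{D_t^{p+1}},\qquad S_t=\sum_{k\ge0}a_kx_{t-k}^{\langle p-1\rangle}. \tag{5}
$$

Since $|S_t|\le D_t^{p-1}$, we have $|\dot u_t|\le(1+|u_t|)/D_t$.

**Definition 2.** Let $z$ be stationary with $\mathbb E\ln(1+|z_0|)<\infty$. Suppose that the numerator is short or that $z$ is bounded. The *response* of the rule is

$$
\psi(\theta)=\mathbb E\,u_0(z+\theta).
$$

By the Borel–Cantelli lemma, $z$ is almost surely admissible. In both cases of the definition, $u_0(z+\theta)$ and $\dot u_0(z+\theta)$ are bounded, locally uniformly in $\theta$. Thus $\psi$ is continuously differentiable and $\psi'(\theta)=\mathbb E\,\dot u_0(z+\theta)$. If $z$ is symmetric, then $\psi$ is odd.

## V. Convergence Analysis

This section states the results. The proofs are in the Appendix.

### A. Preliminaries

The following assumptions are used only in statements about the iterates.

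**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm, and $\|\nabla f_n(\boldsymbol w)\|_\infty\le C$ for all $n$ and $\boldsymbol w$.

The $\alpha$-norm smoothness assumed in [1] implies this Lipschitz bound. Indeed, the Hessian of a mollification of $f$ is symmetric, so its spectral norm is at most any of its operator norms.

Let $\varrho(n)$ be the total variation distance between the joint law of $(\boldsymbol\xi_t)_{t\le0}$ and $(\boldsymbol\xi_t)_{t\ge n}$ and the product of their laws.

**Assumption 2.** We have $\sum_{n\ge1}\varrho(n)^{1/4}<\infty$, and $\mathbb E|z_0|^\delta<\infty$ for some $\delta\in(0,p-1]$.

This covers i.i.d. stable interference of every index, including those without a mean.

**Lemma 1.** Let $y,y'$ be admissible with $|u_t(y)|,|u_t(y')|\le B$. Put $e=[y-y']_t$ and $\omega=1/D_t(y)+1/D_t(y')$. Then

$$
|u_t(y)-u_t(y')|\le \frac{Ke}{D_t(y)},\qquad
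|\dot u_t(y)-\dot u_t(y')|\le K\omega\min\{1,\omega e\}^{p-1},
$$

where $K$ depends only on $B$ and the constant in (3).

*Proof:* See Appendix A.

### B. The Comparison Principle

The derivative (5) can be negative in individual rounds. The next lemma bounds it below by a positive term plus telescoping terms. Define

$$
\Gamma(x,x')=\tfrac1p|x|^p+\big(1-\tfrac1p\big)|x'|^p-x\,(x')^{\langle p-1\rangle},\qquad
G_t=\sum_{j,k\ge0}b_ja_k\,\Gamma(x_{t-j},x_{t-k}).
$$

The function $\Gamma$ is the gap in Young's inequality. It is nonnegative and vanishes only when $x=x'$.

**Lemma 2.** Suppose that the numerator is short, and put $q_j=(\beta_2b_{j-1}-b_j)/(1-\beta_2)\ge0$ for $j\ge1$. For every admissible input and every $t$,

$$
\dot u_t\ \ge\ \frac{\varepsilon+G_t}{D_t^{p+1}}+\sum_{j\ge1}q_j\Big(\frac1{D_t}-\frac1{D_{t-j}}\Big). \tag{6}
$$

*Proof:* See Appendix B.

**Theorem 1.** Suppose that the numerator is short.

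(a) For every admissible sequence $y$, every $T\ge1$, and all $\theta>\theta'$,

$$
\sum_{t=0}^{T-1}u_t(y+\theta)\ \ge\ \sum_{t=0}^{T-1}u_t(y+\theta')-\frac{\tau\,(\theta-\theta')}{\varepsilon^{1/p}} .
$$

(b) For every stationary $z$ with $\mathbb E\ln(1+|z_0|)<\infty$ and every $\theta$,

$$
\psi'(\theta)\ \ge\ \mathbb E\left[\frac{\varepsilon+G_0(z+\theta)}{D_0(z+\theta)^{p+1}}\right]>0 . \tag{7}
$$

Moreover, $\psi$ has exactly one zero $\theta_*$, and $\theta_*=0$ if $z$ is symmetric.

*Proof:* See Appendix C.

**Remark 1.** *Skewed noise of the kind used in [3] moves the zero of the response. With a short numerator, no stationary additive noise can create a second zero or an interval of negative slope.*

**Remark 2.** *Strict monotonicity also holds with the denominator $v_t^{1/p}+\varepsilon$; see the end of Appendix B. For $\beta_1\le\beta_2$, the Adam vector field of the quadratic problem in [9] is therefore strictly monotone on the whole space, with a unique zero, at every batch size.*

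### C. Convergence Rate of Adam Over-the-Air

We next connect the response to the iterates. Write $\boldsymbol\theta_t=\mu_{\rm c}\nabla f(\boldsymbol w_t)$, and let $g^i$ and $\xi^i$ be the $i$-th coordinate sequences of $\boldsymbol g$ and $\boldsymbol\xi$. Put

$$
W_t(y)=\sup_{\theta\in\mathbb R}\frac1{D_t(y+\theta)},
$$

and let $\Lambda$ be an upper bound on $(\mathbb E\,W_0(z)^4)^{1/4}$. One may always take $\Lambda=\varepsilon^{-1/p}$.

**Lemma 3.** Let Assumptions 1 and 2 hold, in either case of Definition 2. Suppose that, almost surely, $|u_t(g^i)|\le B$ and $|u_t(\xi^i+\theta)|\le B$ for all $t$, $i$, and $|\theta|\le\mu_{\rm c}C$. Fix $\bar\theta\in\mathbb R$ and put $F(\boldsymbol w)=\mu_{\rm c}f(\boldsymbol w)-\bar\theta\langle\mathbf 1,\boldsymbol w\rangle$. Then

$$
\begin{aligned}
&\Big|\,\mathbb EF(\boldsymbol w_T)-F(\boldsymbol w_0)+\eta\sum_{t=0}^{T-1}\sum_{i=1}^d\mathbb E\big[(\theta_{t,i}-\bar\theta)\psi(\theta_{t,i})\big]\Big|\\
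&\qquad\le K\eta\Big(d+dL\eta T+\sigma_{\rm c}\sqrt{d/N}\,\sum_{t=0}^{T-1}\big(\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\big)^{1/2}\Big).
\end{aligned}
$$

Here $K$ depends only on $B,\Lambda,\bar\theta,\mu_{\rm c},C$, on $(p,\beta_0,\beta_2,b)$, and on the quantities in Assumption 2.

*Proof:* See Appendix D.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the numerator be short. Put $F(\boldsymbol w)=\mu_{\rm c}f(\boldsymbol w)-\theta_*\langle\mathbf 1,\boldsymbol w\rangle$, with $\theta_*$ from Theorem 1. For all $\eta>0$ and $T\ge1$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\le K\left(\frac{F(\boldsymbol w_0)-\inf F}{\eta T}+dL\eta+\frac dT+\frac{d\sigma_{\rm c}^2}{N}\right). \tag{8}
$$

The constant $K$ depends only on $(p,\beta_0,\beta_2,b,\varepsilon)$, on $\mu_{\rm c}$ and $C$, on the law of $z$, and on the sum in Assumption 2. If $z$ is symmetric, then $F=\mu_{\rm c}f$. If $z$ is i.i.d. symmetric $\alpha$-stable, one value of $K$ works for all $\varepsilon\in(0,1]$.

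*Proof:* See Appendix E.

**Remark 3.** *In the model of [1], with $f$ bounded below, the choice $\eta\propto T^{-1/2}$ gives $\mathcal O(T^{-1/2}+\sigma_{\rm c}^2/N)$ for every fixed $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. The tail index affects only the constant. The bound in [1, Theorem 2] contains a term proportional to $\ln(1/\beta_2)$ that persists as $\eta\to0$ and $T,N\to\infty$. It also assumes a finite $\alpha$-th moment, which an $\alpha$-stable law with $\alpha<2$ does not have.*

**Remark 4.** *Symmetry is required only of the whole process, so the interference may be strongly biased given its past. We treat the fading as a perturbation and do not claim that the order $1/N$ is sharp.*

### D. Reversal of Standard Adam

**Theorem 3.** Suppose that $\beta_0=0$ and that the numerator is long. For every $C>0$, there are $c>0$ and a bounded, symmetric, stationary process $z$ such that

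$$
\psi'(\theta)\le-c\qquad\text{for all }|\theta|\le C .
$$

The process is a function of an irreducible aperiodic Markov chain with finitely many states. With $\boldsymbol\xi_t=z_t\mathbf 1$ and $h_{n,t}\equiv1$, every loss satisfying Assumption 1 obeys

$$
\mathbb Ef(\boldsymbol w_T)\ \ge\ f(\boldsymbol w_0)+c\,\eta\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w_t)\|^2-K\eta d\,(1+L\eta T), \tag{9}
$$

where $K$ does not depend on $f,d,L,\eta$, or $T$.

*Proof:* See Appendix F.

Theorems 1 and 3 together answer the question of Section I.

**Corollary 1.** The response of Adam-OTA is increasing under every bounded stationary interference, for all $\beta_1$ and $\beta_2$. The same holds for standard Adam if and only if $\beta_1\le\beta_2$.

**Remark 5.** *Fix $\eta T$ and let $\eta\to0$. The last term of (9) vanishes, while the middle term stays bounded away from zero if $\nabla f(\boldsymbol w_0)\ne\mathbf 0$. Thus one interference, chosen without knowledge of $f$, makes the expected loss rise. Also, $\psi(\theta)>0$ for $\theta>\sup|z_0|$. On $f(w)=w^2/2$, the mean dynamics $\dot w=-\psi(w)$ therefore have a repelling minimizer and at least two spurious equilibria.*

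**Remark 6.** *Dependence over time is essential here. If $\beta_0=0$ and $z$ is i.i.d. and symmetric, then $\psi(\theta)$ has the sign of $\theta$. Indeed, given the other samples, each ratio $(\theta+z_{-j})/D_0$ is an odd increasing function of $\theta+z_{-j}$.*

**Remark 7.** *Theorem 3 also applies to AdEMAMix [16] without schedules, bias correction, or weight decay. Mixing momenta with parameters $0.9$ and $0.9999$ in the ratio $1:5$ gives $\sum_jjb_j=8334$, while $\beta_2=0.999$ gives $\beta_2/(1-\beta_2)=999$. These are worst-case statements, and the interference we construct may be very large.*

## VI. Numerical Example

We report no training experiments, but the effect is visible in an example that can be checked by hand. Take $p=2$, $\beta_1=0.9$, $\beta_2=0.3$, and the limit $\varepsilon\to0$. Let $z$ repeat the pattern $8,4,2,1$, with a uniform phase and one fair sign for the whole sequence.

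For a sequence of period four, the exponential average with parameter $\beta$ is $\sum_{k=0}^3\beta^ky_{t-k}\big/\sum_{k=0}^3\beta^k$. Formula (5) then gives the following values of $\dot u_t$ at $\theta=0$.

| Current magnitude | 8 | 4 | 2 | 1 | Mean $\psi'(0)$ |
|---|---|---|---|---|---|
| Standard Adam | 0.0715 | 0.0552 | −0.0024 | −0.2052 | −0.0202 |
| Adam-OTA | −0.0068 | −0.0021 | 0.0035 | 0.0081 | +0.0007 |

Both rules have rounds with a negative derivative. For Adam-OTA, the other rounds outweigh them. For standard Adam, the quietest round dominates and the response is reversed.

## VII. Conclusion

We have shown that feeding the accumulator with the momentum makes the mean step increase with the true gradient, for every choice of the averaging parameters and every stationary interference with a logarithmic moment. Standard Adam shares this property exactly when $\beta_1\le\beta_2$, and otherwise symmetric interference can make it ascend. The comparison principle also gives a convergence rate for Adam-OTA with momentum, under interference that may be dependent and have no mean.

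Two questions remain. For non-geometric weights, some numerators are neither short nor long, and we have not classified them. We also do not know the exact parameter range in which standard Adam has an increasing response under all i.i.d. noise, including skewed noise.

## Appendix

### A. Proof of Lemma 1

Drop the index $t$, and mark quantities computed from $y'$ with a prime. By linearity, Minkowski's inequality, and (3),

$$
|m-m'|\le Ke,\qquad |D-D'|\le v(y-y')^{1/p}\le Ke .
$$

The first claim follows from $u'-u=(m'-m)/D+u'(D-D')/D$.

For the second, write $\dot u=(1-uR)/D$, where $R=\sum_ka_k(x_{t-k}/D)^{\langle p-1\rangle}\in[-1,1]$. Use $|s^{\langle p-1\rangle}-\tilde s^{\langle p-1\rangle}|\le2|s-\tilde s|^{p-1}$, followed by the inequalities of Jensen and Minkowski:

$$
|R-R'|\le2\Big(\sum_ka_k\Big|\frac{x_{t-k}}D-\frac{x'_{t-k}}{D'}\Big|^p\Big)^{\frac{p-1}p}
\le2\Big(\frac{v(y-y')^{1/p}+|D-D'|}{D}\Big)^{p-1}\le K(\omega e)^{p-1}.
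$$

Also, $|u-u'|\le K\omega e$ and $|1/D-1/D'|\le K\omega^2e$. These three bounds prove the claim when $\omega e\le1$. When $\omega e>1$, use $|\dot u|+|\dot u'|\le(1+B)\omega$. ∎

### B. Proof of Lemma 2

All series below converge absolutely, because $b_j\le\beta_2^j$, $\beta_2<r^p$, and (3) gives $|x_{t-j}|^p+v_{t-j}\le Kr^{-jp}[y]_t^p$.

Summing the definition of $\Gamma$ with the weights $b_ja_k$ gives

$$
p\,m_tS_t=\sum_{j\ge0}b_j|x_{t-j}|^p+(p-1)v_t-pG_t . \tag{10}
$$

Substitute $|x_s|^p=(v_s-\beta_2v_{s-1})/(1-\beta_2)$. Since $\sum_{j\ge1}q_j=b_0/(1-\beta_2)-1$, we obtain

$$
\sum_{j\ge0}b_j|x_{t-j}|^p=\frac{b_0v_t}{1-\beta_2}-\sum_{j\ge1}q_jv_{t-j}=v_t+\sum_{j\ge1}q_j(v_t-v_{t-j}). \tag{11}
$$

Let $\Phi(v)=(v+\varepsilon)^{-1/p}$, so that $\dot u_t=\Phi(v_t)+p\,\Phi'(v_t)m_tS_t$. By (10) and (11),

$$
\dot u_t=\big[\Phi(v_t)+pv_t\Phi'(v_t)\big]-p\,\Phi'(v_t)G_t+\sum_{j\ge1}q_j\,\Phi'(v_t)(v_t-v_{t-j}). \tag{12}
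$$

The bracket equals $\varepsilon/D_t^{p+1}$, and $-p\,\Phi'(v_t)=1/D_t^{p+1}$. Since $\Phi$ is convex,

$$
\Phi'(v_t)(v_t-v_{t-j})\ge\Phi(v_t)-\Phi(v_{t-j}).
$$

As $q_j\ge0$, inequality (6) follows. ∎

For Remark 2, take $\Phi(v)=1/(v^{1/p}+\varepsilon)$. This function is also convex and decreasing, and the bracket in (12) equals $\varepsilon\Phi(v_t)^2$. Hence, when $v_t>0$,

$$
\dot u_t\ge\varepsilon\Phi(v_t)^2+\sum_{j\ge1}q_j\big(\Phi(v_t)-\Phi(v_{t-j})\big).
$$

If $v_t=0$, all earlier $v_s$ vanish and $\dot u_t=1/\varepsilon$, so the inequality still holds. Since $\Phi$, $u_t$, and $\dot u_t$ are bounded, the argument of Appendix C again gives a strictly increasing response with a unique zero.

### C. Proof of Theorem 1

(a) The definition of $q_j$ gives $\sum_{j\ge1}jq_j=\tau$. For every admissible input,

$$
\sum_{t=0}^{T-1}\Big(\frac1{D_t}-\frac1{D_{t-j}}\Big)=\sum_{t=T-j}^{T-1}\frac1{D_t}-\sum_{t=-j}^{-1}\frac1{D_t}\ge-j\varepsilon^{-1/p}.
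$$

Summing (6) therefore yields $\sum_{t=0}^{T-1}\dot u_t(y+s)\ge-\tau\varepsilon^{-1/p}$ for every real $s$. Integrate over $s\in[\theta',\theta]$.

(b) Apply (6) to $z+\theta$ at $t=0$ and take expectations. The variables $1/D_t(z+\theta)$ are bounded and have the same law for all $t$, and $\sum_jq_j<\infty$. The sum in (6) thus has mean zero, which proves (7).

We have $m_0(z+\theta)=m_0(z)+\theta$ and $\big|v_0(z+\theta)^{1/p}-|\theta|\big|\le v_0(z)^{1/p}$. Hence $u_0(z+\theta)\to\pm1$ almost surely as $\theta\to\pm\infty$. By (4) and dominated convergence, $\psi(\theta)\to\pm1$. So $\psi$ has exactly one zero, which is $0$ when $\psi$ is odd. ∎

### D. Proof of Lemma 3

For $t\ge0$, write $\boldsymbol g_t=\boldsymbol\theta_t+\boldsymbol\zeta_t+\boldsymbol\xi_t$, where

$$
\boldsymbol\zeta_t=\frac1N\sum_{n}(h_{n,t}-\mu_{\rm c})\nabla f_n(\boldsymbol w_t).
$$

We use three facts.

- We have $|\theta_{t,i}|\le\mu_{\rm c}C$ and $\|\boldsymbol\theta_{t+1}-\boldsymbol\theta_t\|\le\kappa:=\mu_{\rm c}L\eta B\sqrt d$.
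- Given the whole process $\boldsymbol\xi$ and the fading before round $t$, the second moment of $\zeta_{t,i}$ is at most $\sigma_{\rm c}^2C^2/N$.
- Since $\delta\le1$, we have $\mathbb E\big([\xi^i]_t^\delta\big)\le\mathbb E|z_0|^\delta/(1-r^\delta)$.

The entries of $\nabla F(\boldsymbol w_t)$ are $\theta_{t,i}-\bar\theta$, so smoothness gives

$$
\Big|F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)+\eta\sum_i(\theta_{t,i}-\bar\theta)\,u_t(g^i)\Big|\le KdL\eta^2 . \tag{13}
$$

We replace $u_t(g^i)$ first by $u_t(\xi^i+\theta_{t,i})$ and then by $\psi(\theta_{t,i})$.

*Step 1: Freezing the gradient.* Put $W_{t,i}=W_t(\xi^i)$. At time $s$, the sequence $g^i-(\xi^i+\theta_{t,i})$ equals $\theta_{s,i}-\theta_{t,i}+\zeta_{s,i}$ if $0\le s\le t$, and $-\xi_{s,i}-\theta_{t,i}$ if $s<0$. Lemma 1 and the trivial bound $2B$ give

$$
|u_t(g^i)-u_t(\xi^i+\theta_{t,i})|\le K(A_i+A_i'+A_i''),
$$

where

$$
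\begin{gathered}
A_i=W_{t,i}\sum_{k=0}^tr^k|\theta_{t-k,i}-\theta_{t,i}|,\qquad
A_i'=W_{t,i}\sum_{k=0}^tr^k|\zeta_{t-k,i}|,\\
A_i''=\min\big\{1,\ r^tW_{t,i}\,(1+[\xi^i]_{-1})\big\}.
\end{gathered}
$$

Cauchy–Schwarz over the coordinates gives $\mathbb E\sum_iA_i\le\Lambda\sqrt d\sum_kr^kk\kappa\le KdL\eta$. Since $W_{t,i}$ is a function of $\boldsymbol\xi$, the second fact and Minkowski's inequality give $\mathbb E(A_i')^2\le K\sigma_{\rm c}^2/N$. The bound $\min\{1,s\}\le s^{\delta/2}$, Cauchy–Schwarz, and the third fact give $\mathbb EA_i''\le Kr^{t\delta/2}$. Therefore

$$
\begin{aligned}
&\mathbb E\sum_i|\theta_{t,i}-\bar\theta|\,\big|u_t(g^i)-u_t(\xi^i+\theta_{t,i})\big|\\
&\qquad\le K\Big(dL\eta+d\,r^{t\delta/2}+\sigma_{\rm c}\sqrt{d/N}\,\big(\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\big)^{1/2}\Big).
\end{aligned} \tag{14}
$$

*Step 2: Decoupling the gradient from the interference.* Fix $t$ and put

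$$
Q(\theta,y)=(\theta-\bar\theta)\big(u_t(y+\theta)-\psi(\theta)\big).
$$

Then $\mathbb EQ(\theta,z)=0$ for every deterministic $\theta$. Since $\boldsymbol\theta_0$ is deterministic,

$$
\mathbb E\sum_iQ(\theta_{t,i},\xi^i)=\sum_{s=1}^tI_s,\qquad
I_s=\mathbb E\sum_i\big[Q(\theta_{s,i},\xi^i)-Q(\theta_{s-1,i},\xi^i)\big].
$$

We use Berbee's coupling lemma [17]. It states that for random elements $X,Y$ of Polish spaces, an enlarged probability space carries a copy $\tilde Y$ of $Y$, independent of $X$, such that $\mathbb P(\tilde Y\ne Y)$ equals the total variation distance between the law of $(X,Y)$ and the product of its marginals.

Fix $s$ and let $n=\lceil(t-s+1)/2\rceil$. Let $X$ consist of $(\boldsymbol\xi_l)_{l\le s-1}$ and all the fading, and let $Y=(\boldsymbol\xi_l)_{l\ge s-1+n}$. The distance is $\varrho(n)$, because the fading is independent of $\boldsymbol\xi$. Using fresh randomness, extend $\tilde Y$ backward in time to a full copy $\tilde{\boldsymbol\xi}$ of $\boldsymbol\xi$.

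This copy is independent of $(\boldsymbol\theta_{s-1},\boldsymbol\theta_s)$, which is a function of $X$. The expression defining $I_s$ thus vanishes when its second arguments $\xi^i$ are replaced by $\tilde\xi^i$. Subtracting and applying the mean value theorem, we get

$$
|I_s|\le\mathbb E\sum_i|\theta_{s,i}-\theta_{s-1,i}|\,Z_i\le\kappa\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2},
$$

where

$$
Z_i=\sup_{|\theta|\le\mu_{\rm c}C}\big|\partial_\theta\big(Q(\theta,\xi^i)-Q(\theta,\tilde\xi^i)\big)\big|.
$$

The terms containing $\psi$ cancel in this difference. With $\Omega=W_t(\xi^i)+W_t(\tilde\xi^i)$ and $e=[\xi^i-\tilde\xi^i]_t$, Lemma 1 and the bound $2B$ give

$$
Z_i\le K(1+\Omega)\min\{1,\Omega e\}^{p-1}.
$$

Put $l=s+n-2$, so that $t-l\ge n$. On the event $\tilde Y=Y$, we have $e\le r^n([\xi^i]_l+[\tilde\xi^i]_l)$. Arguing as for $A_i''$, and using $\delta/2\le4(p-1)$, we find

$$
\mathbb E\min\{1,\Omega e\}^{4(p-1)}\le\varrho(n)+Kr^{n\delta/2}.
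$$

Since $\mathbb E\Omega^4\le16\Lambda^4$, Cauchy–Schwarz yields $(\mathbb EZ_i^2)^{1/2}\le K(\varrho(n)+r^{n\delta/2})^{1/4}$. Each $n$ arises from at most two values of $s$. By Assumption 2,

$$
\Big|\mathbb E\sum_iQ(\theta_{t,i},\xi^i)\Big|\le K\kappa\sqrt d\le KdL\eta . \tag{15}
$$

Take expectations in (13), insert (14) and (15), and sum over $0\le t<T$. ∎

### E. Proof of Theorem 2

Let $c$ be the minimum of $\psi'$ on the smallest closed interval containing $\theta_*$ and $\pm\mu_{\rm c}C$. By Theorem 1 and continuity, $c>0$. Thus $(\theta-\theta_*)\psi(\theta)\ge c(\theta-\theta_*)^2$ for $|\theta|\le\mu_{\rm c}C$.

Apply Lemma 3 with $\bar\theta=\theta_*$ and with $B$ from (4). Writing $E_t=\mathbb E\|\nabla F(\boldsymbol w_t)\|^2$, we obtain

$$
c\sum_{t=0}^{T-1}E_t\le\frac{F(\boldsymbol w_0)-\inf F}\eta+Kd(1+L\eta T)+K\sigma_{\rm c}\sqrt{d/N}\sum_{t=0}^{T-1}\sqrt{E_t}.
$$

Now use $K\sigma_{\rm c}\sqrt{dE_t/N}\le cE_t/2+K^2d\sigma_{\rm c}^2/(2cN)$ and rearrange. This proves (8).

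Finally, let $z$ be i.i.d. symmetric $\alpha$-stable, so that $\theta_*=0$ and $z_0$ has a bounded density. The constant depends on $\varepsilon$ only through $c$ and $\Lambda$. We bound both uniformly over $\varepsilon\in(0,1]$, writing $x_t=x_t(z)$.

By (7),

$$
\psi'(\theta)\ge b_0a_1\,\mathbb E\left[\frac{\Gamma(x_0+\theta,\,x_{-1}+\theta)}{(1+v_0(z+\theta))^{1+1/p}}\right].
$$

The right side does not involve $\varepsilon$. It is positive because $b_0>0$ and $x_0\ne x_{-1}$ almost surely. It is lower semicontinuous in $\theta$ by Fatou's lemma. Hence it has a positive minimum on $[-\mu_{\rm c}C,\mu_{\rm c}C]$.

Next, put $M=\max_{0\le k\le4}|x_{-k}-x_{-k-1}|$. For every $\theta$,

$$
D_0(z+\theta)\ge a_5^{1/p}\max_{0\le k\le5}|x_{-k}+\theta|\ge a_5^{1/p}M/2 .
$$

We have $x_t-x_{t-1}=(1-\beta_0)(z_t-x_{t-1})$. Given $(z_l)_{l\le-5}$, the five differences in $M$ are therefore a triangular affine image of $(z_{-4},\dots,z_0)$, with determinant $(1-\beta_0)^5$. Their joint density is bounded, so $\mathbb P(M\le s)\le Ks^5$. Thus $\mathbb EM^{-4}<\infty$, and $\Lambda$ can be chosen independently of $\varepsilon$. ∎

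### F. Proof of Theorem 3

Here $x_t=y_t$. In Steps 1 and 2, we evaluate (5) with $\varepsilon=0$. Then

$$
\dot u_t=\frac{v_t-m_tS_t}{v_t^{1+1/p}},\qquad \dot u_t(sy)=\frac{\dot u_t(y)}{|s|}\quad\text{for }s\ne0 .
$$

*Step 1: A slowly decaying input.* For the input $y_{-k}=e^{\gamma k}$, we have

$$
m_0=\sum_jb_je^{\gamma j},\qquad S_0=\sum_ka_ke^{\gamma(p-1)k},\qquad v_0=\sum_ka_ke^{\gamma pk}.
$$

These series converge and are smooth for $\gamma<\ln(1/r)$, and all equal one at $\gamma=0$. Since $\sum_kka_k=\beta_2/(1-\beta_2)$, the derivative of $v_0-m_0S_0$ at $\gamma=0$ is

$$
\frac{p\beta_2}{1-\beta_2}-\sum_jjb_j-\frac{(p-1)\beta_2}{1-\beta_2}=\tau<0 .
$$

Fix a small $\gamma>0$ for which $\dot u_0=-2c_0<0$, and put $\lambda=e^{-\gamma}$.

*Step 2: Repeating the decay.* For $n\ge2$, define a Markov chain $(J_t,\chi_t)$ on $\{0,\dots,n\}\times\{\pm1\}$. The age $J_t$ increases by one and the sign $\chi_t$ is kept, except at a reset. A reset occurs with probability $1/2$ from age $n-1$, with probability one from age $n$, and never from other ages. It sets the age to zero and draws a fresh fair sign.

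The chain is irreducible. It is aperiodic because it has cycles of lengths $n$ and $n+1$. Run it in stationarity, so that $\mathbb P(J_0=j)=1/(n+\frac12)$ for $j<n$. The process

$$
z^\circ_t=\chi_t\lambda^{J_t}
$$

is stationary and symmetric, with $\lambda^n\le|z_t^\circ|\le1$.

On the event $J_0=j$, the rescaled sequence $y=z^\circ/z_0^\circ$ satisfies $y_{-k}=\lambda^{-k}$ for $0\le k\le j$, and $|y_{-k}|\le\lambda^{-j}\le\lambda^{-k}$ for $k>j$. So $m_0(y)$, $S_0(y)$, and $v_0(y)$ differ from the series of Step 1 by at most twice their tails beyond $j$. Also, $v_0(y)\ge a_0$.

Hence there are $j_0$ and $K_0$, independent of $n$ and of the earlier history, such that $|\dot u_0(y)|\le K_0$ for all $j$, and $\dot u_0(y)\le-c_0$ for $j\ge j_0$. Since $\dot u_0(z^\circ)=\lambda^{-j}\dot u_0(y)$, for $n>j_0$ we get

$$
\big(n+\tfrac12\big)\,\mathbb E\,\dot u_0(z^\circ)\le K_0\,j_0\,\lambda^{-j_0}-c_0\sum_{j=j_0}^{n-1}\lambda^{-j}.
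$$

Fix $n$ so large that the right side is negative.

*Step 3: Restoring $\varepsilon$ and $\theta$.* Let $z=Hz^\circ$ with $H>0$, and indicate the value of $\varepsilon$ by a superscript. Scaling (5) gives

$$
H\psi'(\theta)=\mathbb E\,\dot u_0^{(\varepsilon/H^p)}(z^\circ+\theta/H).
$$

Let $H\to\infty$. The values of $m_0,S_0,v_0$ at $z^\circ+\theta/H$ converge to their values at $z^\circ$, uniformly over realizations and over $|\theta|\le C$. These values are bounded, and $v_0(z^\circ)\ge a_0\lambda^{np}$. Thus $H\psi'(\theta)$ converges uniformly to $\mathbb E\,\dot u_0^{(0)}(z^\circ)<0$. A large fixed $H$ gives $\psi'\le-c<0$ on $[-C,C]$.

*Step 4: The iterates.* A finite irreducible aperiodic chain mixes geometrically in total variation, so $\boldsymbol\xi_t=z_t\mathbf 1$ satisfies Assumption 2, uniformly in $d$. All inputs in Lemma 3 are bounded by $H+C$, so its hypothesis holds with $B=(H+C)\varepsilon^{-1/p}$. Since $\psi$ is odd, $\theta\psi(\theta)\le-c\theta^2$ for $|\theta|\le C$. Lemma 3 with $\bar\theta=0$, $\mu_{\rm c}=1$, and $\sigma_{\rm c}=0$ now gives (9). ∎

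## References

[1] C. Wang, Z. Chen, N. Pappas, H. H. Yang, T. Q. S. Quek, and H. V. Poor, "Adaptive federated learning over the air," arXiv:2403.06528, 2024.

[2] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," in *Proc. ICLR*, 2015.

[3] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *Proc. ICLR*, 2018.

[4] A. Défossez, L. Bottou, F. Bach, and N. Usunier, "A simple convergence proof of Adam and Adagrad," *Trans. Mach. Learn. Res.*, 2022.

[5] Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo, "Adam can converge without any modification on update rules," in *Proc. NeurIPS*, 2022.

[6] R. Jin, H. Zhou, X. Bai, and Z. Wang, "The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$," arXiv:2612.33258, 2026.

[7] A. Armacki, D. Bajović, D. Jakovetić, and S. Kar, "Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization," arXiv:2507.09093, 2025.

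[8] Y. Wang et al., "Rethinking Adam: A twofold exponential moving average approach," arXiv:2106.11514, 2021.

[9] S. Dereich and A. Jentzen, "Convergence rates for the Adam optimizer," arXiv:2407.21078, 2024.

[10] S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger, "Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer," arXiv:2511.06675, 2025.

[11] S. Xie and Z. Li, "Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization," in *Proc. ICML*, 2024.

[12] C. Fan and C. Szepesvári, "On the two faces of Adam in separable linear classification," arXiv:2609.33904, 2026.

[13] A. Fernández-Hernández, C. Pérez-Corral, J. I. Mestre, M. F. Dolz, and E. S. Quintana-Ortí, "Why $\beta_1=\beta_2$ is dynamically special in Adam," arXiv:2601.21739, 2026.

[14] R. Eichhorn, P. Reimann, and P. Hänggi, "Brownian motion exhibiting absolute negative mobility," *Phys. Rev. Lett.*, vol. 88, 190601, 2002.

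[15] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[16] M. Pagliardini, P. Ablin, and D. Grangier, "The AdEMAMix optimizer: Better, faster, older," arXiv:2409.03137, 2024.

[17] H. C. P. Berbee, *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts 112. Amsterdam, 1979.
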